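# Reconciling Every Point: Robust Set Reconciliation under the Bottleneck Distance

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In robust set reconciliation, Alice and Bob hold noisy copies of an unlabeled point set, and Bob repairs his copy using little communication. Existing algorithms bound the total error that remains, or ensure that each of Alice's points has some neighbor on Bob's side. We ask what it costs to repair *every* point, so that the two sets can be matched one to one within a tolerance $R$.

Suppose the sets have $n$ points in a $d$-dimensional Euclidean cube of diameter $\Gamma R$, and all but $k$ points have moved by at most $\sigma\le R/9$. We show that the public-coin one-way communication complexity is
$$\Theta\big(kd\log\Gamma+dn\sigma^2/R^2\big)$$
in every dimension, provided that $\Gamma$ exceeds an absolute constant and $1\le k\le n\le\Gamma^{d/2}$. Noise is thus charged quadratically, whereas the known quadtree algorithm charges it linearly. The optimal algorithm takes exponential time. We also give a polynomial-time algorithm that handles non-uniform noise and is optimal up to a factor polynomial in $d$ and $\log(n\Gamma)$. Both algorithms leave the two parties with an identical approximation of Alice's set.

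## 1. INTRODUCTION

Two replicas of a set can be synchronized at a cost proportional to the number of elements in which they differ [15]. For numerical data this is of little use, since rounding or recompression changes almost every element slightly. Chen, Konrad, Yi, Yu and Zhang [11] therefore introduced *robust* set reconciliation. Their algorithm sends one message and reduces the earth mover's distance (EMD) between two point sets to $O(d)\cdot\mathrm{EMD}_k$, where $\mathrm{EMD}_k$ is the least distance attainable by relocating $k$ points.

### 1.1 Motivation

The benchmark $\mathrm{EMD}_k$ adds up the noise over the whole data set. If each of $n$ points is perturbed by $\sigma$, the guarantee allows one record to stay wrong by about $n\sigma$. A user with a precision requirement would instead want every record to be right to within $R$.

The algorithm of [11] can provide this too, by reconciling the point counts of a randomly shifted grid whose cells have diameter $R$. A pair at distance $\sigma$ is separated with probability up to $d\sigma/R$, so about $k+dn\sigma/R$ cells must be transmitted. If the points carried labels, one could do much better. CountSketch [10] corrects a vector to within $R$ in every entry using about $k+n\sigma^2/R^2$ counters, up to a logarithmic factor. At $R=\sigma\sqrt n$, the noise term is $\sqrt n$ in the first bound and $1$ in the second.

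*Is this gap the price of having no labels?*

Applying CountSketch to a smoothed histogram does not close it. When $m$ points in one cell move in the same direction, the squared change in the count is about $m^2\sigma^2/R^2$, which is $m$ times too large. Scaling down the crowded cells removes this effect, but it also hides a single missing point in a large cluster, and such a point must be found. We show that the gap can nevertheless be closed.

### 1.2 Problem Definition

Alice has a multiset $S_A=\{a_1,\dots,a_n\}$ and Bob has $S_B=\{b_1,\dots,b_n\}$. The points lie in $[0,\Delta]^d$ and distances are Euclidean.

**Definition 1 (Bottleneck distance)** *With $\pi$ ranging over the permutations of $[n]$,*
$$W_\infty(S_A,S_B)=\min_\pi\max_i\|a_i-b_{\pi(i)}\|.$$

**Definition 2 (Bottleneck reconciliation)** *Given a tolerance $R$, Bob must output a multiset $S_B'$ of $n$ points with $W_\infty(S_A,S_B')\le R$.*

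We write $\Gamma=\Delta\sqrt d/R$ and assume $\Gamma\ge2$. We measure the initial difference in two ways.

**Definition 3** *The sets are $(k,\sigma)$-close if some bijection matches all but at most $k$ points within distance $\sigma$. Their truncated quadratic cost is*
$$T_R(S_A,S_B)=\min_\pi\sum_i\min\{1,\ \|a_i-b_{\pi(i)}\|^2/R^2\}.$$

Sets that are $(k,\sigma)$-close have $T_R\le k+n\sigma^2/R^2$. The noise is adversarial. The parties share public coins, and they know $R$ and the promised bound on the difference. Running times count operations on reals, including elementary functions, at unit cost.

### 1.3 Our Contributions

1. **An optimal algorithm (Theorem 1).** For $(k,\sigma)$-close sets with $\sigma\le R/9$, one message of $O(1+kd\log\Gamma+dn\sigma^2/R^2)$ bits suffices, and Bob relocates at most $k$ points. The running time is exponential.

2. **A polynomial-time algorithm (Theorem 2).** If $T_R\le s$ with $s\ge1$, one message of $s\,(d\log(n\Gamma))^{O(1)}$ bits suffices, and both parties run in polynomial time. The algorithm extends to every explicitly given finite metric space.

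3. **Lower bounds (Theorem 3).** If $\Gamma$ exceeds an absolute constant and $1\le k\le n\le\Gamma^{d/2}$, the first algorithm is optimal among one-way protocols up to an absolute constant. For fixed $d$, it is optimal among all protocols. In high dimension, interaction provably helps: for $\sigma\le R/18$, three messages replace the factor $d$ in the noise term by $\log n$ (Corollary 1).

The overhead of the second algorithm is large, and we make no claim that it is practical. Attaining the bound of Theorem 1 in polynomial time remains open. The bottleneck guarantee neither implies nor follows from the EMD guarantee of [11].

### 1.4 Related Work

The closest work is [11] and its sequel by Mitzenmacher and Morgan [16], who obtain an $O(\log n)$ approximation for the EMD. They also study a *gap guarantee* model, in which Bob adds points until every point of Alice has a neighbor in his set. This takes a constant number of rounds and $O((k+\varrho n)\operatorname{polylog}n+k\log|U|)$ bits. Here $U$ is the universe and $\varrho$ is the exponent of a locality-sensitive hash family. The exponent is $\sigma/R$ in many spaces, and Euclidean families with a quadratic exponent exist [2].

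The gap guarantee ignores multiplicities. For example, suppose two distant clusters have sizes $(100,101)$ for Alice and $(101,100)$ for Bob. The gap guarantee holds with no communication, while $W_\infty$ is arbitrarily large. We know of no earlier algorithm for bottleneck reconciliation in two or more dimensions with a quadratic noise term.

For labeled data, guarantees in terms of squared noise are classical [8, 10]. The idea that smooth random rounding makes small displacements add up quadratically is due to Raz [20], Kindler et al. [13] and Barak et al. [5]. Section 2 combines it with the sampling protocol of Braverman and Rao [7].

Section 3 uses Räcke's decomposition trees [18] and the top-down erasure decoding of Irmak, Mihaylov and Suel [12]. Its compression of a product along a binary tree resembles recursive tensor sketching [1]. Its passage from boundary discrepancy to a matching follows the spirit of Laczkovich [14].

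## 2. THE OPTIMAL ALGORITHM

Both of our algorithms produce a *common set*: a multiset $\hat S$ of $n$ points, known exactly to both parties, with $W_\infty(S_A,\hat S)\le R/3$. If identical replicas are wanted, both parties can adopt $\hat S$. Otherwise Bob can keep most of his own points.

**Lemma 1** *Suppose the sets are $(k,R/3)$-close. Given a common set, Bob can solve the problem in polynomial time by relocating at most $k$ points.*

PROOF. Bob finds a maximum matching between $S_B$ and $\hat S$ among the pairs at distance at most $2R/3$. By the triangle inequality, it has at least $n-k$ pairs. He replaces his unmatched points by the unmatched points of $\hat S$. The result is within $2R/3$ of $\hat S$, and hence within $R$ of $S_A$. □

### 2.1 Transmitting a Sample

We use a one-way form of the protocol of [7]. Relative entropy, written $\mathrm{KL}$, is measured in nats.

**Lemma 2** *Alice has a distribution $P$ and Bob has a distribution $Q$ on a finite set $\Omega$. For any $K\ge0$, there is a protocol with one message of $O(K+1)$ bits in which Alice obtains a sample from $P$. If $\mathrm{KL}(P\|Q)\le K$, Bob outputs that sample with probability at least $0.9$. For any $P$ and $Q$, he outputs a different element, rather than reporting failure, with probability at most $0.01$.*

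PROOF. The public coins give independent uniform pairs $(\omega_j,u_j)\in\Omega\times[0,1]$. Alice takes the first $j^*$ with $u_{j^*}\le P(\omega_{j^*})$, so that $\omega_{j^*}\sim P$. Put $K'=20(K+1)$. She sends a random hash of $j^*$ with $\lceil\log_2(400e^{K'})\rceil$ bits.

Bob lists all $j\le4|\Omega|$ with $u_j\le e^{K'}Q(\omega_j)$, and looks for one with that hash. His list has expected size at most $4e^{K'}$, so a false match has probability at most $0.01$.

The list contains $j^*$ unless $j^*>4|\Omega|$ or $\ln(P/Q)(\omega_{j^*})>K'$. The first event has probability at most $e^{-4}$. The second has probability at most $0.05$ by Markov's inequality, since
$$\mathbb E_P[(\ln(P/Q))_+]\le \mathrm{KL}(P\|Q)+\mathbb E_P[Q/P]\le K+1.\qquad\square$$

### 2.2 Encoding and Decoding

Let $\rho=R/9$ and $\delta=\sigma/\rho\le1$. Let $\mathcal N$ be a grid of at most $(5\Gamma)^d$ points of the cube such that every point of the cube is within $\rho$ of $\mathcal N$. Let $Z,Z_1,\dots,Z_n$ be independent vectors in $\mathbb R^d$ with density proportional to $(1-\|z\|^2)_+^{d+1}$.

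1. *Alice's distribution $P$.* Round each point $a_i+\rho Z_i$ to the nearest point of $\mathcal N$, and forget the order.
2. *Bob's distribution $Q$.* Do the same with the points $b_i+(1+\delta)\rho Z_i$. Then draw two independent uniform tuples in $\mathcal N^k$. Delete the points of the first tuple and insert those of the second. If the deletion is impossible, return a dummy symbol.
3. *Transmission.* Apply Lemma 2 with $K=57dn\delta^2+2k\ln|\mathcal N|$, and call the sample $\hat S$.

Each of Alice's points moves by at most $\rho$ when perturbed and by at most $2\rho$ when rounded. So $W_\infty(S_A,\hat S)\le R/3$ always holds. Neither distribution depends on the unknown matching between $S_A$ and $S_B$.

### 2.3 Analysis

The bottleneck guarantee is the reason for using bounded perturbations. Bob's are slightly wider than Alice's, so that his support covers hers. The next lemma shows that neither the widening nor the displacement has a first-order cost.

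**Lemma 3** *If $\|b\|\le\delta\le1$, then $\mathrm{KL}\big(Z\,\|\,b+(1+\delta)Z\big)\le57d\delta^2$.*

PROOF. Put $p=d+1$, $\tau=1-\|Z\|^2$ and $\xi=2\delta+\delta^2-\|b\|^2+2\langle Z,b\rangle$. Then $0\le\xi\le5\delta$ and $(1+\delta)^2-\|Z-b\|^2=\tau+\xi$. Comparing the two densities gives
$$\mathrm{KL}=(d+2p)\ln(1+\delta)-p\,\mathbb E\ln(1+\xi/\tau)\le(d+2p)\delta-p\,\mathbb E\frac{\xi}{\tau}+\frac p2\,\mathbb E\frac{\xi^2}{\tau^2}.$$
The variable $\tau$ has the law $\mathrm{Beta}(p+1,d/2)$, so
$$\mathbb E\tau^{-1}=\frac{p+d/2}{p},\qquad \mathbb E\tau^{-2}=\frac{p+d/2}{p}\cdot\frac{p-1+d/2}{p-1}\le\frac94.$$
By symmetry, $\mathbb E[\langle Z,b\rangle/\tau]=0$. Hence $p\,\mathbb E[\xi/\tau]\ge2\delta(p+d/2)$, which cancels the first term. The last term is at most $\frac{225}{8}(d+1)\delta^2\le57d\delta^2$. □

Index the points so that $\|a_i-b_i\|\le\sigma$ for $i>k$. Bob's experiment draws $n$ perturbed points and two tuples, and applies a fixed map to them.

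We can generate $P$ with the same map. For $i>k$, draw the $i$-th point as Alice does, and for $i\le k$, draw it as Bob does. Let the deletion tuple consist of the roundings of the first $k$ points. Let the insertion tuple consist of the roundings of fresh perturbations of $a_1,\dots,a_k$, drawn as Alice does.

We compare the two experiments by the chain rule. The points contribute at most $57dn\delta^2$ by Lemma 3. The tuples contribute at most $2k\ln|\mathcal N|$, because Bob's tuples are uniform. Applying a map does not increase relative entropy, so $\mathrm{KL}(P\|Q)\le K$. Lemmas 1 and 2 now give the following.

**Theorem 1** *Suppose the sets are $(k,\sigma)$-close, with $\sigma\le R/9$. With probability at least $0.9$, one message of*
$$O\big(1+kd\log\Gamma+dn\sigma^2/R^2\big)$$
*bits gives the parties a common set, and lets Bob achieve $W_\infty(S_A,S_B')\le R$ by relocating at most $k$ points.*

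**Remark.** The case $k=0$ also distinguishes $W_\infty(S_A,S_B)\le\sigma$ from $W_\infty(S_A,S_B)>R$, using $O(1+dn\sigma^2/R^2)$ bits. Bob accepts if he decodes a set within $2R/3$ of $S_B$. Soundness follows from the last clause of Lemma 2.

**Multi-round protocol.** With interaction, the parties can first locate the differences in a projection.

**Corollary 1** *Suppose the sets are $(k,\sigma)$-close, with $k\ge1$, $\sigma\le R/18$ and $d\ge\log_2 n\ge2$. Three messages with a total of*
$$O\big(kd\log\Gamma+(k\log\log n+n\sigma^2/R^2)\log n\big)$$
*bits solve the problem with probability at least $3/4$.*

PROOF. Apply a public Johnson–Lindenstrauss map into $d'=O(\log n)$ dimensions. With probability $0.99$, it multiplies all distances in $S_A\cup S_B\cup\{0\}$ by factors in $[1,2]$. The images are then $(k,2\sigma)$-close and lie in a known cube of diameter $4\Gamma\sqrt{d'}R$.

Theorem 1 gives a common set for the images, and Alice matches her images to it within $R/3$. Bob computes the matching of Lemma 1 and sends the indices of the at most $k$ unmatched common points. Alice returns the corresponding original points, rounded to $\mathcal N$, and these replace Bob's unmatched points. Every point that Bob keeps is within $R$ of its partner in the projection, and hence in the original space. □

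## 3. THE POLYNOMIAL-TIME ALGORITHM

The algorithm has two stages, which travel in one message. First the parties agree on a graph whose capacities describe the local density of the points. Then they agree on the number of points inside certain cuts of this graph, each to a precision equal to the capacity of the cut.

This resolves the difficulty of Section 1.1. A cut through a crowded region sees much noise, but it needs only a coarse count. A cut around an isolated cluster needs an exact count, but it sees no noise.

### 3.1 Agreeing on a Rounded Vector

Both stages use the following tool for labeled data. For vectors $x$ and $y$, let $D(x,y)=\sum_i\min\{1,(x_i-y_i)^2\}$.

**Lemma 4** *Alice has $x$ and Bob has $y$. Both vectors are indexed by $\ell$-bit strings, have entries in $[0,m]$, and have at most $m$ nonzero entries, where $m\ge2$. Suppose $D(x,y)\le s$ with $s\ge1$. There is a protocol with $\mathrm{poly}(m,\ell)$ running time and one message of $O(s\log m\,(\log^2m+\ell))$ bits after which, with probability at least $0.9$, both parties know the same integer vector $\hat x$ with $\|\hat x-x\|_\infty<1$.*

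PROOF. Alice will choose a random rounding such that, for all but a few blocks of coordinates, it appears on a short list that Bob can compute.

*Leaves.* Hash the indices to the leaves of a complete binary tree with $M\ge400m^2$ leaves, where $M=O(m^2)$. With probability at least $0.995$, no two indices in the union of the supports collide. We condition on such a hash function.

Round a real number $z$ to each integer $j$ with $|z-j|<1$ with probability $\cos^2(\pi(z-j)/2)$. The square roots of these probabilities form a unit vector that is $\frac\pi2$-Lipschitz in $z$. The *symbol* of a leaf is the pair (index, rounded value), or a blank if the leaf has no nonzero rounded value. Each party thus has a distribution on symbols at every leaf.

*Weighted lists.* Put $\varepsilon=1/(1000M)$ and $w=\ln(1/\varepsilon)$. Let $g(u)=\sqrt{2/w}\,|\sin(\pi u/w)|$ on $[-2w,-w]$, and $g=0$ elsewhere. Then $\int g^2=1$ and $\int(g')^2=\pi^2/w^2$. Define $\Phi(z)=z\,g(\ln z)^2$ and $\Phi(0)=0$. Note that $\Phi\le\varepsilon$.

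A *candidate* at a leaf is a symbol together with a copy number in $[1/\varepsilon]$. Its weight $\mu_A$ is $\varepsilon$ times Alice's probability of the symbol. A candidate at an internal node is a pair $\omega=(\omega_1,\omega_2)$ of candidates at the two children, and its weight is
$$\mu_A(\omega)=\Phi\big(\mu_A(\omega_1)\mu_A(\omega_2)/U_\omega\big).$$
The $U_\omega$ are public and uniform on $(0,1]$. They are independent across nodes and pairwise independent within a node, so one hash function per node generates them. Bob defines $\mu_B$ in the same way, with the same $U_\omega$. Each candidate determines a string of symbols for the leaves below its node. A party's *list* at a node consists of its candidates of positive weight.

For $a,b\in[0,\varepsilon^2]$ and uniform $U$, we claim that
$$\mathbb E\,\Phi(a/U)=a,\qquad \Pr[\Phi(a/U)>0]\le a/\varepsilon^2,\tag{1}$$
$$\mathbb E\Big(\sqrt{\Phi(a/U)}-\sqrt{\Phi(b/U)}\Big)^2\le\Big(1+\frac{4\pi^2}{w^2}\Big)(\sqrt a-\sqrt b)^2.\tag{2}$$
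The substitution $u=-\ln U$ and the support of $g$ give (1), which implies (2) when $ab=0$. For $a,b>0$, the same substitution turns the left side of (2) into
$$(\sqrt a-\sqrt b)^2+\sqrt{ab}\int\big(g(u+\ln a)-g(u+\ln b)\big)^2du.$$
The integral is at most $(\pi/w)^2\ln^2(a/b)$. Moreover $\sqrt{ab}\,\ln^2(a/b)\le4(\sqrt a-\sqrt b)^2$, because the geometric mean of $\sqrt a$ and $\sqrt b$ is at most their logarithmic mean. This proves (2).

*Size and total weight.* Let $\Sigma_v$ be Alice's total weight at node $v$. By (1) and induction, $\mathbb E\Sigma_v=1$, and each list has expected size at most $\varepsilon^{-2}$. The same holds for Bob. So with probability $0.99$, all the lists have size $\mathrm{poly}(M)$ and can be built bottom up. A party aborts if its lists grow larger.

If $v$ has children $v_1$ and $v_2$, pairwise independence and $\Phi\le\varepsilon$ give
$$\mathbb E\Sigma_v^2\le\mathbb E\Sigma_{v_1}^2\,\mathbb E\Sigma_{v_2}^2+\varepsilon\le(1+\varepsilon)\,\mathbb E\Sigma_{v_1}^2\,\mathbb E\Sigma_{v_2}^2.$$
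The total weight at the root therefore has variance at most $(1+\varepsilon)^M-1$. By Chebyshev's inequality, it is at least $1/2$ with probability $0.99$.

In that case Alice picks a root candidate with probability proportional to its weight, and otherwise she aborts. Her choice selects a candidate of positive weight at every node. Its symbols define $\hat x$, so $\|\hat x-x\|_\infty<1$.

*Bob misses few nodes.* With sums over the candidates at $v$, define
$$\eta_v=\tfrac12\,\mathbb E\sum_\omega\big(\sqrt{\mu_A(\omega)}-\sqrt{\mu_B(\omega)}\big)^2=1-\mathbb E\sum_\omega\sqrt{\mu_A(\omega)\mu_B(\omega)}.$$
By the Lipschitz bound, the $\eta_v$ of the leaves sum to at most $2s$. At an internal node, independence of the subtrees and (2) give
$$\eta_v\le\Big(1+\frac{4\pi^2}{w^2}\Big)\big(1-(1-\eta_{v_1})(1-\eta_{v_2})\big)\le\Big(1+\frac{4\pi^2}{w^2}\Big)(\eta_{v_1}+\eta_{v_2}).$$
The tree has depth $O(w)$, so the $\eta_v$ on each level sum to $O(s)$.

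Call $v$ *missed* if Alice's selected candidate at $v$ is not on Bob's list. Fix the randomness in the subtree of $v$, and take any set of candidates at $v$. By (1), applied at each ancestor in turn, the expected $\mu_A$-weight of their extensions at the root equals their own weight. Alice divides by a total weight of at least $1/2$, so
$$\Pr[\text{Alice does not abort and }v\text{ is missed}]\le2\,\mathbb E\sum_{\omega:\,\mu_B(\omega)=0}\mu_A(\omega)\le4\eta_v.$$
By Markov's inequality, for some $L=O(s\log M)$, more than $L$ nodes are missed with probability at most $0.01$.

*The message.* Alice labels each leaf with its selected symbol. She labels each internal node with an independent $O(\log M)$-bit fingerprint of its selected string. For each level, she sends enough Reed–Solomon redundancy to recover any $2L$ erased labels. This has the claimed length.

Bob works down from the root. On learning the label of an internal node, he searches his list for a string with that fingerprint. With probability $0.99$, no search gives a false match. If he finds a match, he learns all the labels in that subtree. If he does not, the node is missed. Each level therefore has at most $2L$ labels that he does not already know, and he recovers them from the redundancy. The failure probabilities add up to less than $0.1$. □

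### 3.2 Covers and Cuts

Fix a scale $r$, to be chosen later. As in [9], take $t=d+1$ grids of side $2tr$, where the $j$-th is shifted by $2jr$ in every coordinate, for $0\le j\le d$. Their cells have three properties:

- Every point lies in at most $t$ cells.
- Every cell has diameter at most $\beta r$, where $\beta=2t\sqrt d$.
- Every open ball of radius $r$ lies inside some cell.

The third holds because, in each of the $d$ coordinates, the ball meets a wall of at most one grid.

For a cell $v$, let $\varphi_v(z)$ be the distance from $z$ to the complement of $v$, divided by $r$ and capped at $1$. This function is $(1/r)$-Lipschitz, and $\max_v\varphi_v(z)=1$. We divide each point among the cells in which it lies deep, with the weights
$$\chi_v(z)=\frac{(\varphi_v(z)-1/2)_+}{\sum_{v'}(\varphi_{v'}(z)-1/2)_+}.$$
For an unordered pair $e=\{v,v'\}$, where $v=v'$ is allowed, put $\varphi_e=\min(\varphi_v,\varphi_{v'})$.

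In a graph with capacities, let $c(\partial X)$ be the total capacity of the edges leaving $X$. For a vector $f$ on the vertices, write $f(X)=\sum_{v\in X}f(v)$.

**Lemma 5 ([18, 6, 19])** *Consider an undirected graph with at most $m$ vertices and positive integer capacities at most $m$. In $\mathrm{poly}(m)$ time, with probability $0.99$, one can compute a laminar family $\mathcal F$ of vertex sets that includes the connected components and has two properties:*

1. *Each vertex lies in at most $h=O(\log m)$ sets of $\mathcal F$.*
2. *If $|f(F)|\le c(\partial F)$ for all $F\in\mathcal F$, then $|f(X)|\le\alpha\,c(\partial X)$ for every vertex set $X$, where $1\le\alpha=O(\log^4m)$.*

The sets are the clusters of a decomposition tree of each component. The hypothesis on $f$ says that it can be routed in these trees, and the cited results then route it in the graph with congestion $\alpha$.

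### 3.3 Encoding and Decoding

Let $m=8nt^2$. Alice performs all four steps by herself and sends the messages of steps 1 and 3 together. Bob follows the same steps as he decodes. Each step uses fresh public coins.

1. *Agree on a graph.* Apply Lemma 4 to
$$x_e=8\Big(\sum_{a\in S_A}\varphi_e(a)^2\Big)^{1/2}$$
and to Bob's analogous vector $y$. Call the result $(c_e)$. Let $V$ be the set of cells occurring in pairs with $c_e>0$. These pairs, apart from loops, are the edges of a graph $G$ on $V$ with capacities $c_e$.

2. *Choose cuts.* Compute the family $\mathcal F$ of Lemma 5 for $G$. Put $c_F=\max\{1,c(\partial F)\}$.

3. *Agree on counts.* Let $u_A(v)=\sum_{a\in S_A}\chi_v(a)$, and define $u_B$ likewise. Apply Lemma 4 to $z_F=u_A(F)/c_F$ and $z'_F=u_B(F)/c_F$, for $F\in\mathcal F$. Call the result $\hat z$.

4. *Build the common set.* By a fixed deterministic rule, find a nonnegative integer vector $\hat u$ on $V$ with
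$$|\hat u(F)-c_F\hat z_F|\le c(\partial F)\quad\text{for all }F\in\mathcal F.\tag{3}$$
For each $v\in V$, put $\hat u(v)$ copies of a fixed point of $v\cap[0,\Delta]^d$ into $\hat S$.

### 3.4 Analysis

Index the points according to a bijection that attains $T=T_r(S_A,S_B)$, and let $\delta_i=\|a_i-b_i\|/r$. Call $i$ *near* if $\delta_i\le1/4$, and *far* otherwise. There are at most $16T$ far indices, and $\sum_{i\text{ near}}\delta_i^2\le T$.

Let $n_e$ count Alice's points with $\varphi_e\ge1/4$, and let $N_e$ count her points that lie in both cells of $e$. Then $2\sqrt{n_e}\le x_e\le8N_e$. Since $c_e$ is an integer and $|c_e-x_e|<1$,
$$\sqrt{n_e}\le c_e\le8N_e.\tag{4}$$
In particular, every cell of $V$ contains a point of Alice, so $|V|\le nt$. Also, for each $a\in S_A$, the cells with $\varphi_v(a)\ge1/4$ belong to $V$ and form a clique of $G$.

We first bound the cost of the two agreements.

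**Lemma 6** *$D(x,y)\le160t^2T$ and $D(z,z')\le36t^3hT$.*

PROOF. A point has $\varphi_e>0$ for at most $t^2$ pairs $e$. So far indices affect at most $32t^2T$ entries of $x-y$. For every other entry, the triangle inequality in $\ell_2$ gives
$$(x_e-y_e)^2\le64\sum_{i\text{ near}}(\varphi_e(a_i)-\varphi_e(b_i))^2.$$
Summing over $e$ gives at most $128t^2T$, which proves the first bound.

Far indices affect at most $32thT$ entries of $z-z'$. For near $i$, let $C_i$ be the union of the supports of $\chi(a_i)$ and $\chi(b_i)$. Every $v\in C_i$ has $\varphi_v(a_i)\ge1/4$, so $C_i$ is a clique of $G$ with at most $t$ vertices. The numerators in the definition of $\chi$ change by at most $t\delta_i$ in total, and the denominator is at least $1/2$. Hence $\|\chi(a_i)-\chi(b_i)\|_1\le4t\delta_i$.

Both $\chi(a_i)$ and $\chi(b_i)$ sum to $1$. Thus $i$ contributes to $u_A(F)-u_B(F)$ only if $F$ splits $C_i$, and then it contributes at most $2t\delta_i$ in absolute value. Let $I_F$ be the set of near indices for which $F$ splits $C_i$. Each of them is counted in $n_e$ for some edge $e$ leaving $F$. By (4),
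$$|I_F|\le\sum_{e\in\partial F}n_e\le\sum_{e\in\partial F}c_e^2\le c_F^2.$$
For an entry that no far index affects, Cauchy–Schwarz now gives
$$(z_F-z'_F)^2\le\frac{|I_F|}{c_F^2}\sum_{i\in I_F}4t^2\delta_i^2\le4t^2\sum_{i\in I_F}\delta_i^2.$$
Each $i$ belongs to at most $th$ of the sets $I_F$, so these entries contribute at most $4t^3hT$. □

Next we check step 4. The real vector $u_A$ satisfies (3). This is immediate when $c(\partial F)\ge1$. When $c(\partial F)=0$, the set $F$ splits no clique, so $u_A(F)$ is an integer and equals $\hat z_F$.

The incidence matrix of a laminar family is totally unimodular, and the bounds in (3) are integers. So $\hat u$ exists and can be found in polynomial time. We have $|\hat u(F)-u_A(F)|\le2c(\partial F)$ for all $F\in\mathcal F$, and Lemma 5 gives
$$|\hat u(X)-u_A(X)|\le2\alpha\,c(\partial X)\quad\text{for all }X\subseteq V.\tag{5}$$
Taking $X=V$ shows that $\hat S$ has exactly $n$ points. It remains to turn (5) into a matching.

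**Lemma 7** *Let $\kappa=4\alpha t^2$ and $J=\lceil\kappa\log_2(2n)\rceil$. Then $W_\infty(S_A,\hat S)\le J\beta r$.*

PROOF. We verify Hall's condition for a nonempty submultiset $Y$ of $S_A$. Let $A_j$ consist of Alice's points within $j\beta r$ of $Y$. Let $V_j$ consist of the cells of $V$ that contain a point of $A_j$. Then $u_A(V_j)\ge|A_j|$.

Consider an edge $\{v,v'\}$ with $v\in V_j$ and $v'\notin V_j$. A point of Alice in $v\cap v'$ lies in $A_{j+1}$, because $v$ meets $A_j$. It does not lie in $A_j$, because $v'$ does not meet $A_j$. Each point lies in both cells of at most $t^2/4$ such edges. So (4) gives $c(\partial V_j)\le2t^2(|A_{j+1}|-|A_j|)$, and (5) gives
$$\hat u(V_j)\ge|A_j|-\kappa\big(|A_{j+1}|-|A_j|\big).$$
Suppose that $\hat u(V_j)\le|Y|-1$ for all $0\le j<J$. Then the numbers $p_j=|A_j|-|Y|+1\ge1$ satisfy $p_{j+1}\ge(1+1/\kappa)p_j$. This gives $p_J\ge2^{J/\kappa}>n$, which is impossible.

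Hence $\hat u(V_j)\ge|Y|$ for some $j<J$. The points of $\hat S$ assigned to these cells are all within $(j+1)\beta r\le J\beta r$ of $Y$. □

Set $r=R/(3J\beta)$, so that $\hat S$ is a common set. If $T_R\le s$, then $T\le(R/r)^2s=9J^2\beta^2s$, and Lemma 6 supplies the bounds needed for the two uses of Lemma 4.

Let $\Lambda=\log(nd\Gamma)$. A pair of cells has a name of $O(d\Lambda)$ bits, and a set of $\mathcal F$ has a name of $O(\Lambda)$ bits. Since $J=O(d^2\Lambda^5)$ and $\beta=O(d^{3/2})$, the message has $O(sd^{10}\Lambda^{14})$ bits. We have not optimized the exponents. The failure probability is at most $0.21$. Finally, $T_R\le s$ implies that the sets are $(\lfloor9s\rfloor,R/3)$-close, so Lemma 1 applies.

**Theorem 2** *Suppose $T_R(S_A,S_B)\le s$ with $s\ge1$. With probability at least $3/4$, one message of $s\,(d\log(n\Gamma))^{O(1)}$ bits gives the parties a common set and lets Bob achieve $W_\infty(S_A,S_B')\le R$. Both parties run in $\mathrm{poly}(n,d,\log\Gamma)$ time. Bob relocates at most $9s$ points, and at most $k$ if the sets are $(k,R/3)$-close.*

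**Other metrics.** The analysis uses only the triangle inequality and the three properties of the cells. Every finite metric space $U$ has such a cover at every scale, with $t,\beta=O(\log|U|)$, and the cover can be computed in polynomial time [3].

**Corollary 2** *Theorem 2 holds in every finite metric space $U$ known to both parties, with $s\log^{O(1)}(n|U|)$ bits and $\mathrm{poly}(n,|U|)$ time.*

## 4. THE LOWER BOUND

We now show that both terms of Theorem 1 are necessary. Bob may relocate any number of points, and no common set is required. Assume that $0<\sigma\le R$, that $1\le k\le n\le\Gamma^{d/2}$, and that $\Gamma$ exceeds a large absolute constant. Consider a protocol that succeeds with probability $2/3$ on every $(k,\sigma)$-close input.

Choose a maximal set of *sites* in $[\Delta/4,3\Delta/4]^d$ with pairwise distances above $10^4R$. The unit ball has volume at most $(2\pi e/d)^{d/2}$, so the number of sites satisfies
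$$N\ge(\Gamma/10^5)^d\ge\Gamma^{3d/4}\ge2n.$$
In the instances below, each party has at most one point per site. The point is offset from its site by at most $4004R/\sqrt d$ in each coordinate, so it lies in the cube. A correct output therefore gives, for each of Alice's sites, an identifiable point within $R$ of her point there.

**The cost of true differences.** Bob holds $n$ fixed sites. Alice holds the first $n-k$ of them and any $k$ of the sites that Bob does not hold. A correct output determines her choice among
$$\binom{N-n}{k}\ge(\Gamma^{d/4}/2)^k$$
possibilities. For fixed coins, Bob's output depends only on the transcript. So any protocol uses $\Omega(kd\log\Gamma)$ bits.

**The cost of noise, with any number of rounds.** In the gap-$\ell_\infty$ problem, the parties hold $x,y\in\{0,\dots,q\}^n$. Either all coordinates differ by at most $1$, or exactly one differs by $q$ and the others by at most $1$. Deciding which case holds takes $\Omega(n/q^2)$ bits of randomized communication [4]; see also [17].

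Take $q=\lfloor2R/\sigma\rfloor+2$. Place $a_i$ and $b_i$ at distances $\sigma x_i$ and $\sigma y_i$ from site $i$, in the direction $(1,\dots,1)$. These sets are $(1,\sigma)$-close. In the first case, every output point is within $R+\sigma$ of the corresponding $b_i$. In the second case, one of them is at distance at least $q\sigma-R>R+\sigma$. So any protocol uses $\Omega(n\sigma^2/R^2)$ bits.

**The cost of noise, with one message.** Alice does not know which point Bob lacks. Her message must therefore reveal $\Omega(d)$ bits about any one point to a Bob who has noisy copies of all the others. We show that an $\Omega(\sigma^2/R^2)$ fraction of this information is still new to a Bob who also has a noisy copy of that point. These fractions then add up over the points.

Let $q=\lceil1000R/\sigma\rceil$. For each $i\in[n]$, let $X_i$ consist of $d$ groups of $q^2$ independent uniform signs. Sum each group and clip the sum to $[-4q,4q]$. These $d$ numbers, multiplied by $\sigma/\sqrt d$, form the offset of $a_i$ from site $i$.

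Obtain $Y_i$ from $X_i$ by replacing one uniformly chosen sign in each group by $0$. The point defined in the same way from $Y_i$ is within $\sigma$ of $a_i$. Let $M$ be Alice's message and let $\Theta$ denote all the coins. Information is measured in bits.

**Lemma 8** *For every $i$, $I(M;X_i\mid Y_{-i},\Theta)\ge d$.*

PROOF. Give Bob the points defined by $Y_j$ for $j\ne i$, together with site $i$ itself. The input is $(1,\sigma)$-close. So from $(M,Y_{-i},\Theta)$ he computes a point $\tilde a$ that is within $R$ of $a_i$ with probability at least $2/3$.

We bound the probability that $a_i$ is within $R$ of a fixed point. This requires at least $d/2$ of the clipped sums to lie in prescribed intervals of length $2\sqrt2R/\sigma$. A sum is clipped with probability at most $2e^{-8}$, by Hoeffding's inequality. An unclipped sum has at most $3R/\sigma$ possible values in such an interval, and each has probability at most $1/q$. So each clipped sum hits its interval with probability at most $2e^{-8}+0.003<1/256$. The sums are independent, so the probability in question is at most $2^d\,256^{-d/2}=8^{-d}$.

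The event $\|\tilde a-a_i\|\le R$ thus has probability at least $2/3$ under the joint law of $(X_i,\tilde a)$, and at most $8^{-d}$ under the product of the marginals. By data processing, $I(X_i;\tilde a)\ge\frac23\cdot3d-1\ge d$. The lemma follows because $(Y_{-i},\Theta)$ is independent of $X_i$. □

**Lemma 9** *For every $i$, $I(M;X_i\mid Y,\Theta)\ge q^{-2}\,I(M;X_i\mid Y_{-i},\Theta)$.*

PROOF. Write $C=(Y_{-i},\Theta)$, and list the signs of $X_i$ as $\xi_1,\xi_2,\dots$. The set $E$ of erased positions is independent of $(M,X_i,C)$. For each fixed $E$, the chain rule gives
$$I(M;\xi_E\mid\xi_{\bar E},C)=\sum_{l\in E}I(M;\xi_l\mid\xi_{<l},\xi_{\bar E},C)\ge\sum_{l\in E}I(M;\xi_l\mid\xi_{<l},C).$$
The inequality holds because $\xi_l$ is independent of $C$ and the other signs. Now average over $E$. The left side becomes $I(M;X_i\mid Y,\Theta)$. Each position belongs to $E$ with probability $q^{-2}$, so the right side becomes $q^{-2}I(M;X_i\mid C)$. □

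Given $(Y,\Theta)$, the blocks $X_i$ are independent. Therefore
$$H(M)\ge I(M;X\mid Y,\Theta)\ge\sum_{i=1}^nI(M;X_i\mid Y,\Theta)\ge\frac{nd}{q^2}=\Omega(dn\sigma^2/R^2).$$
Together, the three arguments prove the following.

**Theorem 3** *There is an absolute constant $\Gamma_0$ such that the following holds whenever $\Gamma\ge\Gamma_0$, $0<\sigma\le R$ and $1\le k\le n\le\Gamma^{d/2}$. Every public-coin protocol that solves bottleneck reconciliation with probability $2/3$ on all $(k,\sigma)$-close inputs uses*
$$\Omega\big(kd\log\Gamma+n\sigma^2/R^2\big)$$
*bits. If the protocol consists of one message from Alice to Bob, it uses*
$$\Omega\big(kd\log\Gamma+dn\sigma^2/R^2\big)$$
*bits.*
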